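# Learning coefficients and information criteria for Poisson mixtures in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning coefficient of a mixture of $N$ dimensional Poisson distributions is known when $N$ is fixed. For $N\ge2$ and a uniform prior on the weights, each redundant component adds $\frac12\log n$ to the free energy. In this paper, we let $N$ grow with the sample size $n$. For any number of well separated true components and any symmetric Dirichlet prior, we determine the cost of the redundant components up to $O_p(\log\log n)$ by an explicit variational formula. The known value gives the leading term exactly when $N=o(\log n)$, and the cost is twice as large once $N$ exceeds a constant multiple of $\log n$. We also prove that Bayes leave-one-out cross-validation selects the number of components consistently when $N/\log\log n\to\infty$. In contrast, the singular Bayesian information criterion overfits when $N$ exceeds a constant multiple of $\log n$. So does the widely applicable information criterion, under an explicit condition on the prior. All results allow $N$ to be as large as a small power of $n$.

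**Keywords.** learning coefficient, free energy, cross-validation, Poisson mixture, high dimension

## Introduction

Count data with many coordinates, such as word counts or gene counts, are often clustered by Poisson mixtures. The number of components is then chosen by an information criterion. The theory behind these criteria fixes the dimension of the data and lets the sample size tend to infinity. We ask how large the sample must be for that theory to apply, and what holds for smaller samples.

We first recall the criteria. Let $X_1,\dots,X_n$ be independent samples from a true distribution $q$, and let $S_n=-\frac1n\sum_i\log q(X_i)$. We write $K(p\|q)=\sum_xp(x)\log(p(x)/q(x))$ for Kullback information. For a model $p_w$ with prior $\Pi$, the free energy is

$$F_n=-\log\int\prod_{i=1}^np_w(X_i)\,\Pi(dw).$$

Let $E_w$ and $V_w$ be the posterior mean and variance. The training loss, the widely applicable information criterion (WAIC) and the leave-one-out cross-validation loss are

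$$T_n=-\frac1n\sum_i\log E_w[p_w(X_i)],\qquad W_n=T_n+\frac1n\sum_iV_w[\log p_w(X_i)],$$

$$C_n=\frac1n\sum_i\log E_w[1/p_w(X_i)].$$

For a fixed model satisfying his regularity conditions, Watanabe [1,2] showed that

$$F_n=nS_n+\lambda\log n-(\theta-1)\log\log n+O_p(1),\qquad W_n-C_n=O_p(n^{-2}),$$

where $\lambda$ is the learning coefficient and $\theta$ is its order. The singular Bayesian information criterion (sBIC) of Drton and Plummer [3] is built from the values of $\lambda$.

Consider an $N$ dimensional Poisson mixture with $H$ components, where $q$ has $r\le H$ components and the prior density is positive. Aoyagi [4], for $r=1$, and Sato and Watanabe [5], for all $r$, obtained

$$\lambda_{Hr}=\frac{Nr+H-1}{2}\qquad(N\ge2).\tag{1}$$

Thus a redundant component costs $\frac12\log n$, whatever the dimension $N\ge 2$. Under a Dirichlet prior with parameter $\alpha<N/2$, the redundant weights are of order about $n^{-1/2}$ [6], which corresponds to the cost $\frac\alpha2\log n$.

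In this paper, we show that this value is reached only when $n$ is exponentially large in $N$. Theorem 3 gives the cost as it moves from $\frac\alpha2\log n$ to $\alpha\log n$. Theorem 5 shows that each redundant component increases $nC_n$ by the constant $\alpha$, with vanishing fluctuation. Hence leave-one-out cross-validation, which is inconsistent even for nested linear models [7], is consistent here. Theorem 7 shows that sBIC fails, and that WAIC can fail, already when $N$ is of order $\log n$.

Other studies of the learning coefficients of mixtures, such as [8,9], also fix the dimension. Chandra, Canale and Dunson [10] studied posterior clustering as $N\to\infty$ with $n$ fixed. In multivariate regression, AIC can become consistent in high dimension [11]. There the gap between the penalties diverges, whereas the gap in Theorem 5 stays bounded. Our variational formula is a Bayesian counterpart of the detection boundary for sparse mixtures [12,13,14]. The proofs borrow moment comparison from [4,15], likelihood ratio bounds from [16], the use of two independent posterior draws from spin glass theory [17], and random Fourier features from [18].

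## 1. Main results

For $x\in\mathbf Z_{\ge0}^N$, let

$$p_b(x)=\prod_{j=1}^Ne^{-b_j}\frac{b_j^{x_j}}{x_j!},\qquad p_w=\sum_{k=1}^Ha_kp_{b_k},\qquad w=(a_k,b_k)_{1\le k\le H}.$$

Fix $\alpha>0$, numbers $0<b_-<b_+$, and a probability density $\psi$ on $[b_-,b_+]$ that is bounded above and away from zero. Let $\Psi=\psi^{\otimes N}$. Under the prior $\Pi_H$, the weights have the Dirichlet distribution with parameters $(\alpha,\dots,\alpha)$. Independently, $b_1,\dots,b_H$ are independent draws from $\Psi$. We write $F_n(H)$, $C_n(H)$, and so on, to show the number of components.

The true distribution is $q=\sum_{l=1}^ra_l^*q_l$, where $q_l=p_{b_l^*}$ and $b_l^*\in[b_-,b_+]^N$. It may depend on $n$ in any way, provided that for a fixed $c_*>0$,

$$a_l^*\ge c_*,\qquad\|b_l^*-b_{l'}^*\|^2\ge c_*N\quad(l\ne l').$$

The numbers $H$ and $r$ are fixed. The letters $c,C,c_0,\gamma$ denote positive constants depending only on $H,r,\alpha,\psi,c_*$, and $c,C$ may change from line to line. **Throughout the paper, $N=N(n)\to\infty$ and $N\le n^{c_0}$, where $c_0$ is sufficiently small.**

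**Definition 1** *Let $\mathcal T=\{t\in[0,1]^r:|t|\le1\}$, where $|t|=\sum_lt_l$, and write $s=1+|t|$. For $b\in[b_-,b_+]$, set*

$$g_{t,j}(b)=b^s\prod_l(b_{lj}^*)^{-t_l}-sb+\sum_lt_lb_{lj}^*,\qquad\phi_j(t)=-\log\int e^{-\alpha g_{t,j}(b)/s}\psi(b)\,db.$$

*The cost of a redundant component is*

$$\Phi_n=\min_{t\in\mathcal T}\Big\{\frac\alpha s\log n+\sum_{j=1}^N\phi_j(t)\Big\}.$$

**Lemma 2** *We have*

$$c\min(N,\log n)\le\Phi_n-\frac\alpha2\log n\le C\min(N,\log n).$$

*If $N\ge C\log n$, then $\Phi_n=\alpha\log n$.*

*Proof.* Let $k(b,b')=b\log(b/b')-b+b'\ge0$ and $\hat b=b^s\prod_l(b_{lj}^*)^{-t_l}$. Direct substitution gives

$$g_{t,j}(b)=k(b,\hat b)+\sum_lt_l\,k(b,b_{lj}^*).\tag{2}$$

Also $g_{t,j}\le C|t|$, since it is smooth in $t$ and vanishes at $t=0$. Hence $c|t|\le\phi_j(t)\le C|t|$. The minimized expression therefore exceeds $\frac\alpha2\log n$ by an amount comparable to $(1-|t|)\log n+|t|N$. It exceeds $\alpha\log n$ by at least $|t|(cN-\alpha\log n)$. ∎

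**Theorem 3** *For $H>r$,*

$$F_n(H)-F_n(r)=(H-r)\Phi_n+O_p(\log\log n).$$

*Moreover, there is $\gamma$ such that, if $N\ge\gamma\log n$, then*

$$F_n(H)-F_n(r)=\alpha(H-r)\log n-\log\Big\{\binom Hr\frac{\Gamma(H\alpha)}{\Gamma(r\alpha)}\Big\}+o_p(1).$$

By Lemma 2, the value $\frac\alpha2(H-r)\log n$ is the leading term if and only if $N=o(\log n)$.

**Example 4** *Let $r=1$, let all true rates be $1$, and let $\psi$ be uniform on $[1-\tau,1+\tau]$ with $\tau$ small. Then $\phi_j=\alpha(s-1)\frac{\tau^2}6(1+O(\tau))$. With $x=N\tau^2/(6\log n)$, we have, up to a factor $1+O(\tau)$,*

$$\frac{\Phi_n}{\alpha\log n}=\begin{cases}\frac12+x&\text{if }x\le\frac14,\\2\sqrt x-x&\text{if }\frac14\le x\le1,\\1&\text{if }x\ge1.\end{cases}$$

*This curve is the detection boundary of [12,13].*

The cross-validation loss shows no such transition.

**Theorem 5** *Assume $N/\log\log n\to\infty$. Then, in probability,*

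$$n\{C_n(H)-C_n(r)\}\to\begin{cases}\alpha(H-r)&\text{if }H>r,\\+\infty&\text{if }H<r.\end{cases}$$

*In particular, in any fixed finite set of candidates containing $r$, the minimizer of $C_n$ equals $r$ with probability tending to one.*

**Definition 6** *(1) Let $\hat L_H=\max_w\prod_ip_w(X_i)$ and $L_{Hk}=\hat L_Hn^{-\lambda_{Hk}}$, with $\lambda_{Hk}$ as in (1). Let $L_1,L_2,\dots$ be the positive solution of*

$$\sum_{k\le H}(L_H-L_{Hk})L_k=0\qquad(H=1,2,\dots).$$

*The sBIC [3] with these coefficients and orders one selects the model with the largest $L_H$.*

*(2) For a Poisson variable $X$ with mean $b^*$, set*

$$\Omega(b^*)=E\log\int(b/b^*)^{2X}e^{-2(b-b^*)}\psi(b)\,db.$$

**Theorem 7** *(1) There is $\gamma$ such that, if $N\ge\gamma\log n$, then $L_{r+1}>L_r$ with probability tending to one.*

*(2) Let $H>r$. Suppose that $\sum_j\Omega(b_{lj}^*)\ge\Omega_0N$ for some $l$ and a fixed $\Omega_0>0$. There is $\gamma$, depending also on $\Omega_0$, such that, if $N\ge\gamma\log n$, then*

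$$W_n(H)\le S_n-c\,\Omega_0N$$

*with probability tending to one, while $W_n(r)\ge S_n-o_p(1)$ and $C_n(H)=S_n+o_p(1)$.*

In Example 4, Taylor expansion gives $\Omega(1)=\tau^2/3+o(\tau^2)>0$. There WAIC and cross-validation make opposite choices, and their difference is at least of order $N$ rather than of order $n^{-2}$.

## 2. Conclusion

We determined the cost of redundant Poisson components in growing dimension. As a function of $\log n$, the cost $\Phi_n$ has slope $\alpha/s$ at the minimizer. This slope acts as a learning coefficient that depends on the sample size. It falls from $\alpha$ to $\alpha/2$ while $\log n$ is of order $N$. The marginal likelihood and cross-validation identify the number of components on both sides of this transition, but sBIC does not, and WAIC need not.

We have not treated unbounded rates, poorly separated true components, or $N>n^{c_0}$. Theorem 5 leaves open the case where $N\to\infty$ with $N=O(\log\log n)$. Theorem 7 (2) concerns the exact value of WAIC. Its proof uses parameters of very small posterior probability, which a Markov chain Monte Carlo estimate may never visit.

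## A. Proof of Theorem 3

We use two published inequalities.

**Theorem 8** *(1) (Zaitsev [19]) Let $Y$ be a sum of independent centered random vectors in $\mathbf R^r$, each of norm at most $\tau$. Let $G$ be centered Gaussian with the same covariance. For a Borel set $\mathcal A$ with $x$-neighborhood $\mathcal A^x$,*

$$P(G\in\mathcal A)\le P(Y\in\mathcal A^x)+c_1e^{-c_2x/\tau},$$

*where $c_1,c_2>0$ depend only on $r$.*

*(2) (Kolmogorov–Rogozin [20]) Suppose that each of $N$ independent real variables has mass at most $1-p$ on every interval of length $x$. Then their sum has mass at most $c_3(pN)^{-1/2}$ on every such interval, where $c_3$ is absolute.*

Set $J=H-r$, $\kappa=\alpha J$, $d=rN+r-1$ and $\Delta=N\log n$. We write $\tilde O(x)$ for a quantity bounded uniformly by $\Delta^Cx$. Only finitely many such powers occur, and we choose $c_0$ so that each is eventually at most $n^{1/10}$. "Whp" means with probability tending to one. Let

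$$\Lambda(w)=\prod_i\frac{p_w(X_i)}{q(X_i)},\qquad Z(H)=\int\Lambda\,d\Pi_H,\qquad\mathrm{He}(p,q)^2=\sum_x(\sqrt p-\sqrt q)^2.$$

Thus $F_n(H)=nS_n-\log Z(H)$. For rates in a compact subset of $(0,\infty)$, with $|x|=\sum_jx_j$,

$$\begin{gathered}\sum_x\sqrt{p_bp_{b'}}\le e^{-c\|b-b'\|^2},\qquad\sum_x\frac{p_b^2}{p_{b'}}\le e^{C\|b-b'\|^2},\\\Big|\log\frac{p_b(x)}{p_{b'}(x)}\Big|\le C(N+|x|)\max_j|b_j-b_j'|.\end{gathered}\tag{3}$$

Logarithms of vectors are taken coordinatewise. For a subspace $\mathcal L$ of dimension at most $r+1$ and $0<\epsilon<1$,

$$\Psi\{\mathrm{dist}(\log b,\mathcal L)\le\epsilon\sqrt N\}\le C^N\epsilon^{N/2}.\tag{4}$$

Indeed, $\log b$ has density at most $C^N$. The set lies in the product of a ball of radius $C\sqrt N$ in $\mathcal L$ and a ball of radius $\epsilon\sqrt N$ in $\mathcal L^\perp$.

### A.1. Localization

Let $b_{l(k)}^*$ be the true rate vector nearest to $b_k$, and let $\delta_k=b_k-b_{l(k)}^*$.

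**Lemma 9** *For every $w$, also when $H\le r$,*

$$\sum_ka_k\|\delta_k\|^2+\sum_l\Big\|\sum_{l(k)=l}a_k\delta_k\Big\|+\sum_l\Big|\sum_{l(k)=l}a_k-a_l^*\Big|\le N^C\,\mathrm{He}(p_w,q).$$

*Proof.* A monomial in $b$ of degree at most $2r$ is the $p_b$-mean of a product $f$ of falling factorials, whose second moment is bounded. By Cauchy–Schwarz,

$$|E_pf-E_qf|\le\mathrm{He}(p,q)(2E_pf^2+2E_qf^2)^{1/2}.\tag{5}$$

Hence $|\sum_ka_kP(b_k)-\sum_la_l^*P(b_l^*)|\le N^C\mathrm{He}(p_w,q)$ for every polynomial $P$ of degree at most $2r$ whose coefficients are polynomially bounded in $N$.

Take $P=\prod_l\|b-b_l^*\|^2$. Since $P(b_k)\ge c\|\delta_k\|^2$, this bounds the first sum. For other $P$, we may therefore replace $P(b_k)$ by its first order Taylor polynomial at $b_{l(k)}^*$. Let

$$P_l=\prod_{l'\ne l}\frac{\|b-b_{l'}^*\|^2}{\|b_l^*-b_{l'}^*\|^2}.$$

The polynomials $P_l\cdot(b_j-b_{lj}^*)$ bound the second sum, and then the $P_l$ bound the third. ∎

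In particular, $\mathrm{He}(p_w,q)\ge N^{-C}$ when $H<r$. If $\mathrm{He}(p_w,q)=\tilde O(n^{-1/2})$, then for each $l$ the heaviest component with $l(k)=l$ satisfies

$$a_k\ge c,\qquad\|\delta_k\|=\tilde O(n^{-1/4}).\tag{6}$$

Put $z_i(w)=q(X_i)/p_w(X_i)-1$. For $z\in\mathbf R^n$, define the norm $|z|_*=|\sum_iz_i|+\|z\|$.

**Lemma 10** *Whp, $\max_i|X_i|\le C(N+\log n)$, and the following hold for all $w$.*

*(1) $\log\Lambda(w)\le C\Delta-n\,\mathrm{He}(p_w,q)^2$.*

*(2) If $\mathrm{He}(p_w,q)=\tilde O(n^{-1/2})$, then $|z(w)|_*=\tilde O(1)$.*

*Proof.* The first claim is a Poisson tail bound. Take a grid of mesh $n^{-3}$ in the rates and $e^{-C\Delta}$ in the weights. It has $e^{O(\Delta)}$ points. By (3), rounding $w$ to the grid changes each $\log p_w(X_i)$, and $\mathrm{He}(p_w,q)$, by at most $1/n$. So it suffices to treat grid points.

Since $E\Lambda^{1/2}\le e^{-n\mathrm{He}^2/2}$, Markov's inequality and a union bound give (1).

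For (2), let $\xi=(p_w-q)/(p_w+q)\in[-1,1]$. Then $E_q\xi^2\le2\mathrm{He}^2$ and

$$|E_q\xi|=\frac12\sum_x\frac{(p_w-q)^2}{p_w+q}\le\mathrm{He}^2.$$

Bernstein's inequality and a union bound give $|\sum_i\xi(X_i)|+\sum_i\xi(X_i)^2\le C(n\mathrm{He}^2+\Delta)$. By (3) and (6), $p_w(X_i)\ge cq(X_i)$. Hence $z=-2\xi/(1+\xi)=-2\xi+O(\xi^2)$ at each $X_i$. ∎

Let $H\ge r$. Let $\mathcal W$ consist of the $w$ with $n\mathrm{He}(p_w,q)^2\le\Delta^2$ such that, for each $l\le r$, the heaviest component with $l(k)=l$ has index $l$. Up to null sets, $\{n\mathrm{He}^2\le\Delta^2\}$ is a disjoint union of $H!/J!$ relabeled copies of $\mathcal W$. Write $w=(\vartheta,u)$, where

$$u=(a_k,b_k)_{k>r},\qquad A=\sum_{k>r}a_k,\qquad\vartheta=(\tilde a_l,b_l)_{l\le r},\qquad\tilde a_l=\frac{a_l}{1-A}.$$

Let $\vartheta^*$ be the true parameter. The prior factorizes as

$$\Pi_H(dw)=\frac{\Gamma(H\alpha)(1-A)^{r\alpha-1}}{\Gamma(r\alpha)\Gamma(\alpha)^J}\,\Pi_r(d\vartheta)\,\mu(du),\qquad\mu(du)=\prod_{k>r}a_k^{\alpha-1}da_k\,\Psi(db_k).\tag{7}$$

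**Lemma 11** *Whp,*

$$C^{-N}\le n^{(d+\kappa)/2}Z(H)\le C^N\Delta^C.$$

*If $H>r$ and $\mathcal B$ is a nonrandom set of rate vectors, then whp the posterior probability of $\{w\in\mathcal W:b_H\in\mathcal B\}$ is at most $C^N\Delta^C\Psi(\mathcal B)^{1/2}$.*

*Proof. Lower bound.* Consider the $w$ for which each coordinate of $\vartheta-\vartheta^*$ is at most $n^{-1/2}$ in absolute value and $a_k\le n^{-1/2}e^{-CN}$ for $k>r$. They have prior mass at least $C^{-N}n^{-(d+\kappa)/2}$. For these $w$ we have $p_w\ge cp_{b_l}$ for $l\le r$. So (3) and the triangle inequality give $\sum_x(q-p_w)^2/p_w\le CN/n$, and hence $E\Lambda(w)^{-1}\le e^{CN}$. The reciprocal of an average of $\Lambda$ is at most the average of $\Lambda^{-1}$. Markov's inequality gives the bound.

*Upper bounds.* Let $\tau_l(x)$ indicate that $q_l(x)$ is the largest of $q_1(x),\dots,q_r(x)$, with ties broken by index. Set

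$$Y(x)=\big(\tau_l(x),\ \tau_l(x)(x-b_l^*)\big)_{l\le r}.$$

If $\|b-b_l^*\|\le1$, then (3) and Cauchy–Schwarz give

$$p_b\{\tau_l=0\}\le C\,q_l\{\tau_l=0\}^{1/2}\le Ce^{-cN}.\tag{8}$$

For a unit vector $v$, the fourth moment of $v\cdot Y$ is therefore at most $C$ under such a $p_b$. It is at most $CN^2$ under any $p_b$. For $w\in\mathcal W$, the components with $\|\delta_k\|>1$ have total weight $\tilde O(n^{-1/2})$. So this fourth moment is at most $C$ under both $p_w$ and $q$.

Let $\bar Y$ be the sample mean of $Y$. Under $q$, the variable $n\|\bar Y-E_qY\|^2$ has mean at most $CN$ and variance at most $C(N+N^2/n)$. Thus the event $\mathcal E=\{n\|\bar Y-E_qY\|^2\le CN\}$ holds whp.

Since $|v\cdot Y|\le C(N+|x|)$, the fourth moment bound and Cauchy–Schwarz give

$$E_{p_w}\exp\{\beta\,v\cdot(Y-E_{p_w}Y)\}\le e^{C\beta^2}\qquad(|\beta|\le1/N).$$

By (5), $\|E_{p_w}Y-E_qY\|\le1/N$ on $\mathcal W$. Chernoff's bound in the direction of this difference yields

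$$p_w^{\otimes n}(\mathcal E)\le\exp\{CN-cn\|E_{p_w}Y-E_qY\|^2\}.\tag{9}$$

Fix $u$, and let $\vartheta$ range over the convex set $\{\tilde a_l\ge c,\ \|b_l-b_l^*\|\le1\}$. Then $E_{p_w}Y$ equals $(1-A)(\tilde a_l,\tilde a_l(b_l-b_l^*))_l$ plus a constant and an error. Differentiating $p_b$ inserts a factor $x_j/b_j-1$. So (8) and Cauchy–Schwarz show that the error has Lipschitz constant at most $N^Ce^{-cN}$.

Since $1-A\ge c$ on $\mathcal W$, the map $\vartheta\mapsto E_{p_w}Y$ multiplies distances by at least $c$. If $\vartheta_u$ minimizes $\|E_{p_w}Y-E_qY\|$, this norm is therefore at least $c\|\vartheta-\vartheta_u\|$. Thus the $\Pi_r$-integral of (9) is at most $C^Nn^{-d/2}$.

On $\mathcal W$ we have $a_k\le\Delta^Cn^{-1/2}\|\delta_k\|^{-2}$ for $k>r$. Also $\int\|\delta_k\|^{-4\alpha}d\Psi\le C^N$ once $N\ge4\alpha+1$. Integrating in $u$ and using Cauchy–Schwarz,

$$E\Big[1_{\mathcal E}\int_{\mathcal W\cap\{b_H\in\mathcal B\}}\Lambda\,d\Pi_H\Big]\le C^N\Delta^Cn^{-(d+\kappa)/2}\Psi(\mathcal B)^{1/2}.$$

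The same bound holds without the restriction and the last factor, also for $H=r$. Markov's inequality, Lemma 10 (1) and the lower bound finish the proof. ∎

Consequently, whp the set $\{n\mathrm{He}^2>\Delta^2\}$ has posterior probability at most $e^{-\Delta^2/2}$.

### A.2. One redundant component

For $a\ge0$ and a rate vector $b$, define

$$h=\frac{ap_b}q,\qquad D(a,b)=E_q\min(h,h^2),$$

$$M_t(b)=\exp\sum_jg_{t,j}(b_j),\qquad K_*(b)=\min_lK(p_b\|q_l).$$

By (2),

$$e^{|t|K_*(b)}\le M_t(b)\le e^{CN}.\tag{10}$$

Define $\hat b$ by $\log\hat b=s\log b-\sum_lt_l\log b_l^*$. Then $p_b^s\prod_lq_l^{-t_l}=M_t(b)p_{\hat b}$. Since $c_*\max_lq_l\le q\le\max_lq_l$, we get

$$qh^s\le Ca^sM_t(b)\,p_{\hat b}.\tag{11}$$

**Lemma 12** $\ N^{-C}\min_ta^sM_t(b)\le D(a,b)\le C\min_ta^sM_t(b)$.

*Proof.* The upper bound follows from (11), because $\min(h,h^2)\le h^s$.

For the lower bound, let $a>0$, let $t$ be a minimizer, and put $f_l=\log(ap_b/q_l)$. The gradient of $\log(a^sM_t)=\log\sum_xap_be^{t\cdot f}$ is $\bar f=E_{p_{\hat b}}f$. Minimality gives $t\cdot\bar f=\min(0,\bar f_1,\dots,\bar f_r)$. Hence

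$$D(a,b)\ge\sum_xap_b\,e^{\min(0,f_1,\dots,f_r)}\ge a^sM_t(b)\,E_{p_{\hat b}}e^{-2\|f-\bar f\|}.$$

Here $f-\bar f=\sum_j(x_j-\hat b_j)v_j$ with bounded vectors $v_j\in\mathbf R^r$. A centered Gaussian vector with covariance at most $CN$ lies in the unit ball with probability at least $cN^{-r/2}$. Apply Theorem 8 (1) to binomial approximations of the $x_j$ and pass to the limit. This gives $\|f-\bar f\|\le C\log N$ with probability at least $cN^{-r/2}$. ∎

For $u$ with $A\le\frac12$, let

$$p_u=(1-A)q+\sum_{k>r}a_kp_{b_k},\qquad V=\sum_{k>r}\frac{a_kp_{b_k}}q,$$

so that $p_u/q=1-A+V$. Jensen's inequality for $h^2/(1+h)$ gives $D(a,b)\ge a^2/(1+a)$. Comparing the integrands with $\min(V,V^2)$, we obtain

$$c\max_kD(a_k,b_k)-CA^2\le\mathrm{He}(p_u,q)^2\le\sum_x\frac{(q-p_u)^2}{p_u}\le C\max_kD(a_k,b_k).\tag{12}$$

### A.3. Removing the true components

Assume now that $H>r$ and $N/\log\log n\to\infty$. Then $\Delta=e^{o(N)}$.

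Let $\mathsf P$ be the orthogonal projection onto the complement of the span of the $\log b_l^*$. Set

$$\mathcal G=\{b:\|\mathsf P\log b\|\ge\epsilon_0\sqrt N\}.$$

By (4), a small constant $\epsilon_0$ gives $\Psi(\mathcal G^c)\le e^{-C'N}$, with $C'$ as large as we wish. The constants with which $C'$ is compared below do not depend on $\epsilon_0$. On $\mathcal G$, both $\min_l\|b-b_l^*\|^2$ and $K_*(b)$ are at least $cN$.

For a large constant $C_1\ge2$, let

$$\Theta=\{\|\vartheta-\vartheta^*\|\le\Delta^{C_1}n^{-1/2}\},\qquad U=\{u:b_k\in\mathcal G,\ D(a_k,b_k)\le\Delta^{C_1}/n\text{ for all }k>r\}.$$

By Lemma 12, each component $(a,b)$ of a point of $U$ satisfies

$$\min_ta^sM_t(b)=\tilde O(1/n).\tag{13}$$

With (10), this gives $a=\tilde O(n^{-1/s}e^{-cN(1-1/s)})$ for some $s\in[1,2]$. The exponent is linear in $1/s$, so

$$\bar A:=\sup_UA=\tilde O(\nu/\sqrt n),\qquad\nu=n^{-1/2}+e^{-cN},\tag{14}$$

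where we take $c\le1$. Note that $\tilde O(\nu)\to0$ and $n\bar A^2\to0$. Put

$$\ell_i=\frac{p_u(X_i)}{q(X_i)},\qquad\rho_i=\frac{V(X_i)}{\ell_i},\qquad y_i=1-\frac1{\ell_i}=\frac{\rho_i-A}{1-A},$$

$$\Lambda(u)=\prod_i\ell_i,\qquad B=\int_U\Lambda(u)\,\mu(du).$$

**Lemma 13** *The following hold whp.*

*(1) The relabelings of $\Theta\times U$ have posterior probability $1-O(e^{-N})$. In the model with $r$ components, the relabelings of $\Theta$ have posterior probability at least $1-e^{-\Delta^2/2}$.*

*(2) On $\Theta\times U$, we have $\max_i|z_i(\vartheta)|=\tilde O(n^{-1/2})$, $\sum_i\rho_i=\tilde O(\nu\sqrt n)$, and*

$$\Lambda(w)=\Lambda(\vartheta)\Lambda(u)(1+\tilde O(\nu)),\qquad\sum_i|z_i(w)-z_i(\vartheta)+y_i|=\tilde O(\nu).$$

*(3) $\mu(U)=\tilde O(e^{-J\Phi_n})$ and $\Delta^{-1}e^{-J\Phi_n}\le B\le\Delta\,\mu(U)$.*

*Proof.* (1) By Lemma 11, we may restrict to $w\in\mathcal W$ with $b_k\in\mathcal G$ for all $k>r$. Lemma 9 then gives $A=\tilde O(n^{-1/2})$ and $\|\vartheta-\vartheta^*\|=\tilde O(n^{-1/2})$. By convexity,

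$$\mathrm{He}(p_u,p_w)\le\mathrm{He}(q,p_\vartheta)\le C\|\vartheta-\vartheta^*\|.$$

So (12) gives $u\in U$ if $C_1$ is large. The claim for $r$ components follows directly from Lemma 9.

(2) The bound on $\eta_i=z_i(\vartheta)$ follows from (3). By (12) and Lemma 10 (2), $\sum_iy_i=\tilde O(1)$. Hence $\sum_i\rho_i=nA+(1-A)\sum_iy_i=\tilde O(\nu\sqrt n)$, and so $\sum_i|\eta_i|(\rho_i+A)=\tilde O(\nu)$. Both remaining claims follow from the identity

$$\frac{q(X_i)}{p_w(X_i)}=\frac{(1+\eta_i)(1-y_i)}{1+\eta_i\rho_i}.\tag{15}$$

(3) The function $s^{-1}\log(nM_t(b))$ is $C\Delta$-Lipschitz in $t$. So (13) implies $a\le\Delta^C(nM_t(b))^{-1/s}$ for some $t$ in a fixed grid of $O(\Delta^r)$ points. For each $t$,

$$\int(nM_t)^{-\alpha/s}d\Psi=\exp\Big\{-\frac\alpha s\log n-\sum_j\phi_j(t)\Big\}\le e^{-\Phi_n}.$$

This bounds $\mu(U)$. Since $EB=\mu(U)$, Markov's inequality bounds $B$ from above.

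Now let $t$ attain $\Phi_n$, and let $U_0=\{u:b_k\in\mathcal G,\ a_k\le(nM_t(b_k))^{-1/s}\text{ for all }k>r\}\subset U$. The part of the last integral over $\mathcal G^c$ is at most $n^{-\alpha/2}\Psi(\mathcal G^c)\le\frac12e^{-\Phi_n}$, by Lemma 2. So $\mu(U_0)\ge ce^{-J\Phi_n}$. On $U_0$, Lemma 12 and (12) give $E\Lambda(u)^{-1}\le C$. By Jensen's inequality, $E[\mu(U_0)/B]\le C$, and the lower bound follows. ∎

### A.4. Completion of the proof

By passing to subsequences, we may assume that $N/\log\log n$ is bounded or tends to infinity. In the first case, the theorem follows from Lemma 2 and from Lemma 11 applied to $H$ and to $r$.

In the second case, there are $H!/J!$ disjoint relabelings of $\Theta\times U$ and $r!$ of $\Theta$. So (7) and Lemma 13 give

$$\frac{Z(H)}{Z(r)}=(1+o_p(1))\binom Hr\frac{\Gamma(H\alpha)}{\Gamma(r\alpha)\Gamma(\alpha)^J}\,B.$$

If $N\le\gamma\log n$, then $\log\Delta=O(\log\log n)$, and Lemma 13 (3) proves the theorem.

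Let $N\ge\gamma\log n$, and put $\bar p=\int p_b\,d\Psi$. The one dimensional marginal of $\bar p$ is not a Poisson distribution. By compactness of $[b_-,b_+]$, it follows that $\sum_x\sqrt{\bar pq}\le re^{-cN}$. Thus $q\{\bar p>q\}$ and $\bar p\{\bar p\le q\}$ are at most $re^{-cN}$. For large $\gamma$, the event $\mathcal F=\{\bar p(X_i)\le q(X_i)\text{ for all }i\}$ holds whp.

Expand $\Lambda(u)$ according to the component assigned to each sample. Every term other than $(1-A)^n$ assigns some sample to a redundant component. After integration over all rate vectors, that sample has law $\bar p$. Therefore

$$E\Big[1_{\mathcal F}\Big(B-\int_U(1-A)^nd\mu\Big)\Big]\le Ce^{-cN}=o(n^{-\kappa})$$

for large $\gamma$. Since $D(a,b)\le a$, the set $U$ contains all $u$ with $a_k\le\Delta/n$ and $b_k\in\mathcal G$. Hence

$$B=(1+o_p(1))\,\Gamma(\alpha)^Jn^{-\kappa}.\tag{16}$$

This proves the second formula and, by Lemma 2, the first. ∎

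## B. Proof of Theorem 5

Let $H>r$, and renumber the redundant components as $1,\dots,J$. Let $\langle\cdot\rangle$ be the mean under $\Lambda(u)\mu(du)/B$ on $U$. Let $\langle\cdot\rangle_i$ be the same mean with the factor $\ell_i$ omitted. Put $\pi_i=\langle\rho_i\rangle$ and $\omega_i=\langle1/\ell_i\rangle\le2$. Then

$$\langle f\rangle=\omega_i\langle f\ell_i\rangle_i,\qquad1-\omega_i=\langle y_i\rangle,\qquad|y_i-\rho_i|\le2\bar A.\tag{17}$$

We write $E_i$ for the expectation over $X_i$ alone, so that $E_i\ell_i=1$. Our aim is to prove that, in probability,

$$\sum_i\langle y_i\rangle\to-\kappa,\qquad\sum_i\langle y_i\rangle^2\to0.\tag{18}$$

The first limit comes from the scaling of $\mu$. The second says that two independent posterior draws do not assign a common sample to their redundant components.

### B.1. Scaling the weights

**Lemma 14** *We have $\sum_i\langle y_i\rangle\to-\kappa$ in probability. Moreover, for every function $\chi=\chi(b_1)$ with $|\chi|\le1$,*

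$$E\sum_i\frac{(1-\omega_i)^2}{\omega_i}\le\kappa,\qquad E\sum_i\pi_i^2\le C,\qquad E\Big|\sum_i\langle\chi y_i\rangle\Big|\le C.$$

*Proof.* For $0<x\le1$, let $xu$ be $u$ with all its weights multiplied by $x$. Then $xU\subset U$, and the function

$$f(x)=\int_{xU}\Lambda\,d\mu=x^\kappa\int_U\Lambda(xu)\,\mu(du)$$

is nondecreasing. Differentiating at $x=1$ gives

$$\kappa+\sum_i\langle y_i\rangle=f'(1)/B\ge0.$$

For $x\ge\frac12$, a point of $U\setminus xU$ has some $D(a_k,b_k)\ge\Delta^2/(4n)$. By (12) and Lemma 10 (1), whp $\Lambda\le e^{-c\Delta^2}$ there. Since $\mu(U\setminus xU)=(1-x^\kappa)\mu(U)$, we get $f'(1)\le\kappa\mu(U)e^{-c\Delta^2}$. Lemma 13 (3) now gives the first claim.

The displayed inequality says that $\sum_i(\omega_i-1)\le\kappa$ for all data. Also $E\omega_i^{-1}=E\langle\ell_i\rangle_i=1$. Hence

$$E\sum_i\frac{(1-\omega_i)^2}{\omega_i}=E\sum_i(\omega_i-1)\in[0,\kappa].$$

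With (17) and $n\bar A^2\to0$, this bounds $E\sum_i\pi_i^2$.

A variable that is at most $\kappa$ and has nonnegative mean has absolute mean at most $2\kappa$. So $E|\sum_i\langle y_i\rangle|\le2\kappa$. The same argument applies to the measure $(2+\chi)\mu$ and gives $E|\sum_i\langle(2+\chi)y_i\rangle|\le6\kappa$. Subtracting proves the last bound. ∎

### B.2. Two posterior draws

Let $h_{ik}=a_kp_{b_k}(X_i)/q(X_i)$ and $\rho_{ik}=h_{ik}/\ell_i$. By symmetry, $\pi_i=J\langle\rho_{i1}\rangle$.

Given $u$ and the data, label the samples independently. Sample $i$ receives label $k\ge1$ with probability $\rho_{ik}$, and label $0$ otherwise. Let $\mathcal S$ be the set of samples with nonzero labels, and $\mathcal S_1$ the set with label $1$. For a nonnegative function $f$ of $u$, the labels and the data,

$$E[B\langle f\rangle]=\int_UE^u[f]\,\mu(du),\tag{19}$$

where under $E^u$ the labels and the data are generated from the mixture $p_u$.

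A prime denotes a second, independent draw from $\langle\cdot\rangle$. Set

$$e(b)=\frac{\mathsf P\log b}{\|\mathsf P\log b\|},\qquad\sigma=\|e(b_1)-e(b_1')\|.$$

**Lemma 15** *If $\epsilon_n\to0$, then $\langle1\{\sigma\le\epsilon_n\}\rangle\to0$ in probability.*

*Proof.* Fix an integer $m$. Since $\langle|\mathcal S\cap\mathcal S'|\rangle=\sum_i\pi_i^2$, Lemma 14 gives $E\langle1\{|\mathcal S\cap\mathcal S'|>m\}\rangle\le C/m$.

For fixed $u,u'$, the product of $\Lambda(u)\Lambda(u')$ and the conditional probability that $|\mathcal S\cap\mathcal S'|=k$ is the coefficient of $x^k$ in

$$\prod_i\{\ell_i\ell_i'+(x-1)V(X_i)V'(X_i)\}.$$

Its expectation is $\binom nk(E_qVV')^k(1-AA')^{n-k}$. This is at most $e^{CkN}$, because $nE_qVV'\le n\bar A^2e^{CN}$ by (3).

If $\sigma\le\epsilon_n$, then $\log b_1$ is within $C\epsilon_n\sqrt N$ of the span of $\log b_1'$ and the $\log b_l^*$. All weights on $U$ are at most $n^{-1/2}$. So (4) gives

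$$E\big[B^2\langle1\{\sigma\le\epsilon_n,\ |\mathcal S\cap\mathcal S'|\le m\}\rangle\big]\le e^{C(m+1)N}\epsilon_n^{N/2}n^{-\kappa}.$$

By Lemmas 2 and 13 (3), whp $B^2\ge e^{-CN}n^{-\kappa}$. Thus the posterior probability in the last display tends to zero in probability. Let $m\to\infty$. ∎

For a set $T$ of samples, let $R_T=\int\prod_{i\in T}(p_b/q)(X_i)\,\Psi(db)$.

**Lemma 16** *Fix $m$. Whp, $R_T\le N^{-1/4}n^{|T|}$ for all $T$ with $1\le|T|\le m$. Moreover, in probability,*

$$\sum_i\langle1\{i\in\mathcal S_1,\ |\mathcal S_1|\le m\}\rangle^2\to0.$$

*Proof.* Constants may depend on $m$. Let $|T|=k$, and let $Q$ be the law of $k$ samples that share one rate vector drawn from $\Psi$. Then $R_T=dQ/dq^{\otimes k}$. Since $c_*\max_lq_l\le q\le\max_lq_l$, the variable $\log R_T$ is within $C$ of one of the $r^k$ variables $\log(Q/\prod_{i\in T}q_{l_i})$.

Under $Q$, each of these is a sum of $N$ independent terms, one for each coordinate. Evaluate a term at the counts $(x,0,\dots,0)$ for $x=0,1,2$, each of which has probability at least $c$. Its second difference in $x$ is that of $\log\int b^xe^{-kb}\psi(b)db$. By Cauchy–Schwarz, this is a positive constant. Theorem 8 (2) therefore shows that $\log R_T$ has $Q$-mass at most $CN^{-1/2}$ on every unit interval. Summing over such intervals,

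$$n^kP(R_T>N^{-1/4}n^k)=E_Q\Big[\frac{n^k}{R_T};\,R_T>N^{-1/4}n^k\Big]\le CN^{-1/4}.$$

A union bound proves the first claim.

Next, let $\ell_i^-$ be $\ell_i$ with $a_1=0$. Let $B^-$ be the integral of $\prod_i\ell_i^-$ over the components $2,\dots,J$ of the product set $U$, with $B^-=1$ if $J=1$. Restricting to $a_1\le1/n$ and using $\ell_i\ge\ell_i^-(1-2a_1)$ gives $B\ge cn^{-\alpha}B^-$.

The event $\mathcal S_1=T$ has weight $\prod_{i\in T}h_{i1}\prod_{i\notin T}(\ell_i^--a_1)$. Whp $\sum_i1/\ell_i^-=n+\tilde O(1)$ uniformly, by Lemma 10 (2). So this weight is at most $Ce^{-na_1/2}\prod_{i\in T}h_{i1}\prod_i\ell_i^-$. Integration gives

$$\langle1\{\mathcal S_1=T\}\rangle\le Cn^{-|T|}R_T.$$

The sum in the lemma is thus at most $C\sum n^{-|T|-|T'|}R_TR_{T'}$, taken over sets of size at most $m$ with $T_0=T\cap T'\ne\emptyset$. Given the samples in $T_0$, the variables $R_T$ and $R_{T'}$ are independent with mean $R_{T_0}$. Hence

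$$E\big[R_TR_{T'};\,R_{T_0}\le N^{-1/4}n^{|T_0|}\big]\le N^{-1/4}n^{|T_0|}.$$

There are at most $n^{|T|+|T'|-|T_0|}$ pairs with given sizes. On the event of the first claim, the double sum therefore has expectation $O(N^{-1/4})$. ∎

**Lemma 17** *For each fixed $\epsilon>0$, $\sum_i\langle\rho_{i1}\rho_{i1}'1\{\sigma>\epsilon\}\rangle\to0$ in probability.*

*Proof.* Let $\delta>0$ be a small constant depending on $\epsilon$. Call $b$ *remote* if $K_*(b)\ge\log n+\delta N$. Split $\rho_{i1}=\rho_i^{(1)}+\rho_i^{(2)}+\rho_i^{(3)}$ according to three cases:

1. $h_{i1}\le e^{3\delta N}$;
2. $h_{i1}>e^{3\delta N}$ and $b_1$ is not remote;
3. $h_{i1}>e^{3\delta N}$ and $b_1$ is remote.

Recall that $\sum_i\pi_i^2=O_p(1)$. By Cauchy–Schwarz, it suffices to prove the lemma for $\rho^{(1)}$, and to show that $\sum_i\langle\rho_i^{(k)}\rangle^2\to0$ in probability for $k=2,3$.

Write $(a,b)=(a_1,b_1)$, and let $t$ attain the minimum in (13). By (11),

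$$qh^s\le\tilde O(1/n)\,p_{\hat b}.\tag{20}$$

We also use Chernoff's bound: for $0<x\le1$,

$$p_b\{|\log(p_b/q_l)-K(p_b\|q_l)|>xN\}\le2e^{-cx^2N}.\tag{21}$$

*Case 1.* If $h\le e^{3\delta N}$, then $h\le e^{3\delta N/2}h^{s/2}$. By (17) and (20),

$$E\sum_i\langle\rho_i^{(1)}\rho_i'^{(1)}1\{\sigma>\epsilon\}\rangle\le\tilde O(e^{3\delta N})\sup_{\sigma>\epsilon}\sum_x\sqrt{p_{\hat b}\,p_{\hat b'}}.$$

The vector $\mathsf P\log\hat b=s\,\mathsf P\log b$ has direction $e(b)$ and length at least $\epsilon_0\sqrt N$. So $\sigma>\epsilon$ implies $\|\log\hat b-\log\hat b'\|\ge\epsilon\epsilon_0\sqrt N$. By (3), the bound is $\tilde O(e^{3\delta N-c\epsilon^2N})$. We fix $\delta$ so that it tends to zero.

*Case 2.* By (17), $E\sum_i\langle\rho_i^{(2)}\rangle\le2\sup na\,p_b\{h>e^{3\delta N}\}$, where the supremum is over points of $U$ with $b$ not remote. We show that this is exponentially small in $N$. Let $0<\delta'\le\delta$.

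First suppose that $na\le e^{\delta'N}$. For the $l$ attaining $K_*(b)$, the event $h>e^{3\delta N}$ implies $\log(p_b/q_l)>K(p_b\|q_l)+\delta N/2$. So (21) gives the claim if $\delta'$ is a small multiple of $\delta^2$.

Now suppose that $na>e^{\delta'N}$. By (10) and (13), $a^{|t|}\le e^{-\delta'N/2}$. Comparing $t$ with a point of $\mathcal T$ of sum one gives $a^{|t|}\le ae^{CN}$. Thus

$$|t|\log(1/a)\ge\delta'N/2,\qquad(1-|t|)\log(1/a)\le CN,$$

which force $|t|\ge c\delta'$. By (20),

$$na\,p_b\{h>e^{3\delta N}\}\le e^{-3\delta|t|N}nE_qh^s=\tilde O(e^{-c\delta\delta'N}).$$

*Case 3.* For remote $b$, (10) gives $M_t\ge n^{|t|}$, and then (13) gives $na=\tilde O(1)$.

Draw $m$ samples from $p_b$, and call this set $T$. By (21), outside an event exponentially rare in $N$, each of them satisfies $|x|\le CN$ and $\log(p_b/q)(x)\ge\log n+2\delta N/3$. By (3), the last bound remains true with $\delta N/3$ in place of $2\delta N/3$ when $b$ varies in a cube of side $c\delta$ inside $[b_-,b_+]^N$. Therefore

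$$R_T\ge(c\delta)^Nn^me^{m\delta N/3}>n^m$$

for a large fixed $m$.

Let $\mathcal F$ be the event that $R_T\le n^m$ whenever $|T|=m$. It holds whp by Lemma 16. In (19), condition on the labels and apply the preceding bound to the first $m$ members of $\mathcal S_1$. For some $c'>0$, this gives

$$E\big[1_{\mathcal F}B\,\big\langle|\mathcal S_1|\,1\{|\mathcal S_1|>m,\ b_1\text{ remote}\}\big\rangle\big]\le\tilde O(e^{-c'N})\,\mu(U).$$

Whp $\mu(U)/B=\tilde O(1)$, so this posterior mean tends to zero in probability. Finally,

$$\langle\rho_i^{(3)}\rangle\le\langle1\{i\in\mathcal S_1,|\mathcal S_1|\le m\}\rangle+\langle1\{i\in\mathcal S_1,|\mathcal S_1|>m,\ b_1\text{ remote}\}\rangle.$$

Lemma 16 controls the sum of squares of the first terms. We have just controlled the sum of the second terms. ∎

### B.3. Proof of (18)

By Lemma 17 and a diagonal argument, there are nonrandom $\epsilon_n\to0$ such that

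$$\sum_i\langle\rho_{i1}\rho_{i1}'1\{\sigma>\epsilon_n\}\rangle\to0\quad\text{in probability}.\tag{22}$$

Together with Lemma 15, this gives $\max_i\pi_i\to0$ in probability.

It remains to treat pairs with $\sigma\le\epsilon_n$. They are rare by Lemma 15, but they may share many samples. We control them by using Lemma 14 again. Let

$$\chi(b_1)=\cos\{G\cdot e(b_1)/\epsilon_n+\varphi\},$$

where $G$ is standard Gaussian in $\mathbf R^N$ and $\varphi$ is uniform on $[0,2\pi]$, independently of each other and of the data. Then

$$E_\chi[\chi(b_1)\chi(b_1')]=\tfrac12e^{-\sigma^2/(2\epsilon_n^2)}.\tag{23}$$

Put $v=\langle\chi\rangle$, $v_i=\langle\chi\rangle_i$ and $\partial_i=v-v_i$. By (23) and Lemma 15 applied to $\sqrt{\epsilon_n}$, we have $v\to0$ in probability. From (17),

$$\partial_i=\langle\chi y_i\rangle-v_i\langle y_i\rangle,\qquad|\partial_i|\le2\pi_i+4\bar A\le2|1-\omega_i|+8\bar A.\tag{24}$$

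In particular, $\max_i|\partial_i|\to0$ in probability.

We need two bounds. First,

$$\sum_i\partial_i=\sum_i\langle\chi y_i\rangle-v\sum_i\langle y_i\rangle+\sum_i\langle y_i\rangle\partial_i.$$

So Lemma 14 and (24) give $E|\sum_i\partial_i|\le C$.

Second, $E_i[\partial_i/\omega_i]=E_i[\langle\chi\ell_i\rangle_i-v_i\langle\ell_i\rangle_i]=0$. Therefore

$$\sum_iE|E_i\partial_i|\le E\sum_i\frac{|\partial_i||1-\omega_i|}{\omega_i}\le CE\sum_i\Big\{\frac{(1-\omega_i)^2}{\omega_i}+\bar A^2\Big\}\le C.$$

The middle step uses (24), separately for $\omega_i\ge\frac12$ and $\omega_i<\frac12$.

For $\delta>0$, let $f(x)=\max(-\delta,\min(x,\delta))$. Since $v_i$ does not depend on $X_i$, the two bounds give

$$E\sum_i\{f(v)-f(v_i)\}\partial_i\le C\delta.$$

Every summand is nonnegative, because $f$ is nondecreasing. Whp $|v|+\max_i|\partial_i|\le\delta$, and then the sum equals $\sum_i\partial_i^2$. As $\delta$ is arbitrary, $\sum_i\partial_i^2\to0$ in probability.

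Now $\max_i|v_i|\to0$ in probability and $\sum_i\langle y_i\rangle^2=O_p(1)$. So (17) and (24) give $\sum_i\langle\chi\rho_i\rangle^2\to0$ in probability. This sum is at most $\sum_i\pi_i^2=O_p(1)$, which does not depend on $\chi$. By bounded convergence on the events $\{\sum_i\pi_i^2\le m\}$, its average over $\chi$ also tends to zero in probability. By (23), that average is at least

$$\tfrac12e^{-1/2}\sum_i\langle\rho_{i1}\rho_{i1}'1\{\sigma\le\epsilon_n\}\rangle.$$

Adding (22), we obtain $\sum_i\pi_i^2=J^2\sum_i\langle\rho_{i1}\rho_{i1}'\rangle\to0$ in probability. With (17) and Lemma 14, this proves (18).

### B.4. Completion of the proof

Let $\zeta^H=E_w[z(w)]\in\mathbf R^n$, computed in the model with $H$ components. Then

$$n\{C_n(H)-S_n\}=\sum_i\log(1+\zeta_i^H).$$

Whp, $|z|_*\le e^{C\Delta}$ everywhere, and $|z|_*=\tilde O(1)$ on $\{n\mathrm{He}^2\le\Delta^2\}$ and on $\Theta\times U$. Also $z$ is invariant under relabeling. By Lemma 13 (1), conditioning the posterior on $\Theta\times U$ therefore changes $\zeta^H$ by $\tilde O(\nu)$ in the norm $|\cdot|_*$. The same holds for $\zeta^r$ and $\Theta$.

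By (7) and Lemma 13 (2), the conditioned posterior has density $1+\tilde O(\nu)$ with respect to the product of the conditioned $r$-component posterior and the law defining $\langle\cdot\rangle$. It follows that whp

$$|\zeta^H-\zeta^r+\langle y\rangle|_*=\tilde O(\nu),\qquad\sum_i|\langle y_i\rangle|=\tilde O(\nu\sqrt n),$$

$$|\zeta^r|_*=\tilde O(1),\qquad\max_i|\zeta_i^r|=\tilde O(n^{-1/2}).$$

Put $\beta=\zeta^H-\zeta^r$. These bounds and (18) give, in probability,

$$\sum_i\beta_i\to\kappa,\qquad\sum_i\beta_i^2\to0,\qquad\sum_i|\beta_i\zeta_i^r|\to0.$$

Hence

$$n\{C_n(H)-C_n(r)\}=\sum_i\log\Big(1+\frac{\beta_i}{1+\zeta_i^r}\Big)\to\kappa.$$

For $H<r$, Jensen's inequality and Lemmas 9 and 10 give, whp,

$$n\{C_n(H)-S_n\}\ge-\max_w\log\Lambda(w)\ge nN^{-C}-C\Delta.\tag{25}$$

The same lower bound holds for $F_n(H)-nS_n$. Since $n\{C_n(r)-S_n\}=\tilde O(1)$ whp, the proof is complete. ∎

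## C. Proof of Theorem 7

All inequalities below hold whp. We take $\gamma\ge1$, so that $|X_i|\le CN$ and $|\log(p_w/q)(X_i)|\le CN$ for all $w$ and $i$.

(1) Divide all likelihoods by $\prod_iq(X_i)$. Each $L_H$ is the mean of the $L_{Hk}$ with weights proportional to $L_k$. So $e^{-C\Delta}\hat L_H\le L_H\le\hat L_H$. We have $\hat L_r\ge1$, while (25) gives $\hat L_k\le\exp(-nN^{-C})$ for $k<r$. Hence $L_r=(1+o(1))L_{rr}$.

Suppose that $L_{r+1}\le L_r$. Then $L_{r+1,r}$ has weight at least $\frac13$ in the mean defining $L_{r+1}$. This gives $\hat L_{r+1}\le4\sqrt n\,\hat L_r$.

On the other hand, Lemmas 9 and 10 show that the maximizer $\hat p$ with $r$ components satisfies $\hat p(X_1)\le2q(X_1)$. Given that $X_1$ comes from $q_l$, we have $q(X_1)\le q_l(X_1)$ by (8). Moreover, $\max_b\log(p_b/q_l)(X_1)$ is then a sum of $N$ independent terms with means at least $c$ and bounded variances. So it is at least $cN$. Add to $\hat p$ a component of weight $1/n$ with the maximizing $b$. This gives $\hat L_{r+1}\ge cn^{-1}e^{cN}\hat L_r$, a contradiction for large $\gamma$.

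(2) By Lemma 13 and (15), $E_w[(p_w/q)(X_i)]\ge c\langle\ell_i\rangle\ge c$ for every $i$. Use $\ell_i\Lambda(u)\ge h_{i1}^2(1-A)^n$, restrict all weights to $a_k\le1/n$, and apply (16). This gives

$$\langle\ell_i\rangle\ge\frac c{n^2}\int_{\mathcal G}\Big(\frac{p_b}q\Big)^2(X_i)\,d\Psi\ge\frac c{n^2}\Big\{\int\Big(\frac{p_b}q\Big)^2(X_i)\,d\Psi-1\Big\},$$

because $e^{CN}\Psi(\mathcal G^c)\le1$.

Take $l$ as in the theorem. For a sample $X$ from $q_l$, the variable $\log\int(p_b/q_l)^2(X)\,d\Psi$ is a sum of $N$ independent terms with bounded variances. Its mean is $\sum_j\Omega(b_{lj}^*)\ge\Omega_0N$. By Chebyshev's inequality, (8) and the law of large numbers, at least $c_*n/2$ samples satisfy

$$\int(p_b/q)^2(X_i)\,d\Psi\ge e^{\Omega_0N/2}.$$

For large $\gamma$, it follows that $T_n(H)\le S_n-c\,\Omega_0N$.

The variance term cannot compensate for this. On $\Theta\times U$, the inequality $\ell_i\ge2$ implies $\rho_i\ge\frac12$. So (15) gives $\log^2(p_w/q)(X_i)\le C+CN^2\rho_i$. By Lemma 13,

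$$\frac1n\sum_iV_w[\log p_w(X_i)]\le C+\tilde O(n^{-1/2})+CN^2e^{-N}\le C.$$

This proves the bound on $W_n(H)$.

In the model with $r$ components, Lemma 13 gives $E_w[(p_w/q)(X_i)]=1+o(1)$ uniformly in $i$. Hence $W_n(r)\ge T_n(r)=S_n+o_p(1)$. Finally, $C_n(H)=S_n+o_p(1)$ by Section B.4. ∎
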